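\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\grad}{\operatorname{grad}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\detp}{{\det}_{+}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{Thresholds for Local Search and Semidefinite Relaxation\\ in Random Multiset Canonical Correlation Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multiset canonical correlation analysis with $m$ views of dimension $n$ maximizes a quadratic form over a product of $m$ spheres. The problem is NP-hard, yet on random instances of high dimension both local search and the semidefinite relaxation are observed to solve it exactly. We explain this for Gaussian instances and show that the two methods have different thresholds. If $n\gg\sqrt m$, then with high probability every local maximum is global, Horst's algorithm converges to the optimum from almost every start, and the optimum can be computed in polynomial time. If $n\ll\sqrt m$, the expected number of local maxima diverges, at least exponentially in $m/n^2$. The semidefinite relaxation is exact with high probability if $n\gg m^2$, and has a gap with high probability if $n\ll m^2$. Between the thresholds, local search therefore finds an optimum that the relaxation cannot certify. The main tool is a Gaussian comparison inequality for the expected number of local maxima.
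\end{abstract}

\section{Introduction}
Data often come in several views, such as the translations of a document or the recordings of several subjects. Multiset canonical correlation analysis (MCCA) selects one linear combination of the variables in each view so that the sum of the pairwise correlations is as large as possible. With two views this is an eigenvalue problem. In general it is a non-convex quadratically constrained quadratic program (QCQP).

Rupnik, Skraba, Shawe-Taylor and Guettes \cite{RSSG} proved that the problem is NP-hard, and compared Horst's local iteration with a semidefinite programming (SDP) relaxation. In their experiments, random instances with low-dimensional views had suboptimal local maxima and apparent duality gaps. Both disappeared as the dimension grew, and both became more frequent with more views. They left this unexplained. It is tempting to guess that there is a single cause: the relaxation becomes exact, so the problem is convex in disguise.

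We show that this guess is wrong. We work with $m\ge3$ views of dimension $n$ and independent Gaussian cross-correlations, which is the large-sample limit of MCCA for independent views. No solution is planted. Our contributions are the following:
\begin{itemize}
\item The expected number of local maxima tends to $2$ if $m/n^2\to0$, so that with high probability the only ones are the optimal pair $\pm x^*$ (Theorem~\ref{thm:upper}).
\item The scale $n\asymp\sqrt m$ is sharp for this count. The expectation is always at least $ce^{cm/n^2}$ (Theorem~\ref{thm:lower}), and it is at most $Ce^{Cm/n^2}$ once $n\ge C\log m$.
\item If $m/n^2\to0$, Horst's algorithm converges to $\pm x^*$ from almost every start, and we determine the order of its linear rate. A second-order method finds $\pm x^*$ in polynomial time from every start (Theorems~\ref{thm:horst} and~\ref{thm:poly}).
\item The probability that the SDP relaxation is exact tends to $1$ if $n/m^2\to\infty$, and to $0$ if $n/m^2\to0$ (Theorem~\ref{thm:sdp}).
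\end{itemize}

Section~\ref{sec:background} reviews earlier work. Section~\ref{sec:problem} defines the model and proves the comparison inequality. Section~\ref{sec:local} treats local maxima and local algorithms, and Section~\ref{sec:global} treats the relaxation. Section~\ref{sec:discussion} lists what remains open. Notation is collected in the Appendix.

\section{Background}\label{sec:background}
The sum of correlations criterion goes back to Horst \cite{Horst} and Kettenring \cite{Kettenring}. Chu and Watterson \cite{Chu} proved that Horst's iteration converges to a critical point, and that there are exponentially many critical points over the complex numbers. Global optimality is known for special families, such as nonnegative irreducible matrices \cite{ZLS}. For related synchronization problems, exactness of the SDP and absence of spurious local optima are known when a planted signal is strong enough \cite{BBV,Zhang,Ling}. These results rest on a dual certificate, which does not exist in the range $\sqrt m\ll n\ll m^2$.

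For one-dimensional views, the Gaussian SDP was analyzed in \cite{MS}. The rank of its solution was determined in \cite{EH}; see \cite{BN} for random graphs. The last case in our proof of Theorem~\ref{thm:sdp} adapts the comparison of values used in \cite{MS,BN}.

In physics our objective is a spin glass with $m$ spins of $n$ components, whose metastable states were studied by Bray and Moore \cite{BM}. It is also a spherical model with $m$ species. Huang and Sellke \cite{HS} determined when an external field makes such landscapes trivial, for a fixed number of species. Ben Arous, Bourgade and McKenna \cite{BBM} counted minima in an anisotropic well on the exponential scale. Our problem has no field and lies at the boundary of the trivial phase, and we need the count up to a factor $1+o(1)$. For isotropic models this precision was reached by Fyodorov and Nadal \cite{FN} and by Fyodorov and Le Doussal \cite{FLD}. Lemma~\ref{lem:scalar} is their computation, and our task is to reduce the product of spheres to it.

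The comparison inequality combines Slepian's interpolation with two known facts. The fully symmetric part of the covariance of a Gaussian matrix does not affect its expected determinant \cite{AT}. The determinant, set to zero outside the positive definite cone, is convex along rank-one lines \cite{Sverak}.

\section{Random sum of correlations problem}\label{sec:problem}
Let $m\ge3$, $n\ge2$ and $N=mn$. After whitening each view \cite{RSSG}, MCCA takes the form
\begin{equation}\tag{QCQP}
\max_{x\in\cM}\ x^TAx,\qquad \cM:=\{x\in\RR^N:\ \norm{x^{(i)}}=1,\ i=1,\dots,m\},
\end{equation}
where $A\succ0$ and $A^{(i,i)}=I_n$. We take $A=I+\tau W$ with a fixed $\tau\in(0,1/3]$. Here $W$ is symmetric, $W^{(i,i)}=0$, and the entries of the blocks $W^{(i,j)}$, $i<j$, are independent centered Gaussians of variance
\[
\sigma^2:=\frac1{n(m-1)}.
\]
If $A$ is computed from $q$ samples of independent views, then $\sqrt q\,(A-I)$ converges in law to $W/\sigma$ as $q\to\infty$, by the central limit theorem. Neither the local maxima nor the exactness of the relaxation depend on $\tau$. We therefore put $f(x):=\frac12x^TWx$, let $\cN$ be the number of local maxima of $f$ on $\cM$, and define
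\begin{equation}\tag{SDP}
\phi^*:=\frac1m\max_{x\in\cM}x^TWx,\qquad
\psi^*:=\frac1m\max\{\tr WX:\ X\succeq0,\ \tr X^{(i,i)}=1\ \forall i\}.
\end{equation}
The relaxation is \emph{exact} if $\phi^*=\psi^*$. Since $f$ is even, $\cN\ge2$. All limits are taken as $N\to\infty$, and one of $m,n$ may stay bounded.

We call the above \emph{model 0}. In the auxiliary \emph{model 1}, $W$ is a GOE matrix of variance $1/N$. Statements refer to model 0 unless we say otherwise. Besides the Gaussian inequalities of Slepian, Sudakov--Fernique and Gordon \cite{DS,Vershynin}, we use the following facts.
\begin{itemize}
\item[(F1)] Let $G$ be a $k\times k$ GOE matrix of variance $1/k$. Then $k^{2/3}(\lambda_{\max}(G)-2)$ converges in law to a Tracy--Widom variable $\zeta$, and any fixed number of top eigenvalues are $2+O_P(k^{-2/3})$ \cite{RRV}. For $r>0$, by \cite{LR,DS},
\[
\PP(k^{2/3}|\lambda_{\max}(G)-2|>r)\le Ce^{-cr^{3/2}},\quad \PP(\zeta\le-r)\le Ce^{-cr^3},\quad \PP(\norm G>2+r)\le2e^{-kr^2/4}.
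\]
\item[(F2)] Marginals of log-concave functions are log-concave. Under a probability density equal to $e^{-\rho\norm x^2/2}$ times a log-concave function, every $1$-Lipschitz $F$ has variance at most $1/\rho$ and satisfies $\PP(F\ge\EE F+r)\le e^{-\rho r^2/2}$ \cite{Prekopa,Ledoux}.
\end{itemize}
In model 0, $W$ is $\sqrt{m/(m-1)}$ times a conditional expectation of a GOE matrix. By Jensen's inequality and concentration, $\norm W<3$, and so $A\succ0$, with high probability.

\subsection{Counting local maxima}
Put $p=n-1$ and $d=mp=\dim\cM$. Given $x\in\cM$, rotate each block so that $x^{(i)}=e_1$, and list these $m$ coordinates first. Write
\[
W=\begin{pmatrix}\Phi&B\\B^T&W'\end{pmatrix},\qquad \lambda:=\Phi\mathbf 1,\qquad \Lambda:=\bigoplus_i\lambda_iI_p,\qquad S:=\Lambda-W'.
\]
The Riemannian gradient of $f$ at $x$ is $B^T\mathbf 1$, and its Hessian is $-S$. The average $\bar\lambda$ of the $\lambda_i$ equals $x^TWx/m$. In both models, for fixed $x$, the matrices $\Phi,B,W'$ are independent and $B^T\mathbf 1\sim N(0,I_d/n)$. By Sard's theorem all critical points are almost surely nondegenerate.

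Let $\detp X$ be $\det X$ if $X\succ0$, and $0$ otherwise. This function is log-concave. With $g$ standard normal, put
\[
M(a):=\big(\EE(a+g/\sqrt n)_+^p\big)^m .
\]
Integration in polar coordinates gives $\vol(\cM)(n/2\pi)^{d/2}=1/M(0)$. So for $F\ge0$ invariant under block rotations, the Kac--Rice formula \cite[Chapter 6]{AW} reads
\begin{equation}\label{eq:KR}
\EE\sum_{x\text{ local max}}F(W,x)=\frac{\EE[F\,\detp S\mid B^T\mathbf 1=0]}{M(0)}=:\EE\cN\cdot\EE_\QQ F .
\end{equation}
This defines a probability law $\QQ$ for $(\Phi,B,W')$.

By the \emph{covariance} of a random symmetric matrix $X$ we mean the quadratic form $Y\mapsto\operatorname{Var}\tr(XY)$ on symmetric matrices. Call a quadratic form \emph{fully symmetric} if its coefficient tensor is invariant under all permutations of the four indices. Equivalently, it is a linear combination of forms $(v^TYv)^2$. For symmetric $K$, an example is
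\[
T_K(Y):=(\tr KY)^2+2\tr(KYKY),\qquad T_K(yy^T)=3(y^TKy)^2 .
\]
Let $\Pi_i$ be the projection onto the $i$-th block of $\RR^d$. The covariance matrix of $\lambda$ is $\sigma^2(\mathbf{11}^T+(m-2)I)$ in model 0 and $(\mathbf{11}^T+mI)/N$ in model 1. Hence $S$ has covariance
\begin{equation}\label{eq:cov}
\frac1n\sum_i(\tr\Pi_iY)^2+\begin{cases}\sigma^2\big(T_I-\sum_iT_{\Pi_i}\big)(Y)&\text{in model 0},\\[2pt] T_I(Y)/N&\text{in model 1}.\end{cases}
\end{equation}
In both models $\bar\lambda\sim N(0,2/N)$ is independent of $S-\bar\lambda I$. Therefore
\begin{equation}\label{eq:shift}
\EE F(S+aI,\bar\lambda+a)=\EE\big[F(S,\bar\lambda)\,e^{Na\bar\lambda/2-Na^2/4}\big].
\end{equation}

We need some facts about $M$. Let $\ell(u):=\log\EE(g+u)_+^p$, so that $\log(M(a)/M(0))=m(\ell(a\sqrt n)-\ell(0))$. Let $\chi_u$ be the law on $r>0$ with density proportional to $r^pe^{-(r-u)^2/2}$. Denote its mean by $\mu(u)$ and its variance by $\frac12-\Delta(u)$. Then $\ell'=\mu-u>0$, and $\ell''=-\frac12-\Delta\le0$ by (F2).

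\begin{lemma}\label{lem:chi}
Uniformly in $n\ge2$ and $|u|\le\sqrt p$,
\[
\mu(u)=\sqrt n+\frac u2+O\Big(\frac{1+u^2}{\sqrt n}\Big),\qquad \Delta(u)=-\frac u{4\sqrt n}+O\Big(\frac{1+u^2}n\Big).
\]
Moreover $\mu(0)\le\sqrt n(1-c/n)$, and $\Delta(u)\ge c/n$ for $0\le u\le c/\sqrt n$.
\end{lemma}
\begin{proof}
With $r=\sqrt p\,w$ and $v=u/\sqrt p$, the density is proportional to $\exp(p[\log w-(w-v)^2/2])$. Its mode is $w_v=(v+\sqrt{v^2+4})/2$. By Laplace's method, uniformly in $|v|\le1$, the variable $w$ has mean $w_v+O(p^{-1})$, variance $p^{-1}(1+w_v^{-2})^{-1}+O(p^{-2})$ and third cumulant $O(p^{-2})$. This gives both expansions, and also $\Delta'=O(n^{-1/2})$.

At $u=0$ we have the chi distribution with $n$ degrees of freedom, so $\mu(0)^2=n-\frac12+\Delta(0)$. The classical inequality $\Gamma(x+\frac12)^2>(x-\frac14)\Gamma(x)^2$ gives $\Delta(0)>0$, and Stirling's formula gives $\Delta(0)\sim1/(8n)$. The remaining claims follow.
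\end{proof}

\subsection{A comparison inequality}
Almost every point $X$ of the boundary of the positive definite cone has a one-dimensional kernel. Let $y=y(X)$ be a unit vector spanning it, and let $\det'X$ be the product of the nonzero eigenvalues. The \emph{boundary measure} of a random matrix with density $\varphi$ is $d\nu=\varphi(X)\det'X\,d\mathcal H$. Here $\mathcal H$ is surface measure on the boundary, for the Frobenius norm.

\begin{lemma}\label{lem:heat}
Let $X_t$ be nondegenerate Gaussian symmetric matrices with constant mean and boundary measures $\nu_t$. Suppose that the covariance is $C^1$ in $t$ and that its derivative $\dot T$ is fully symmetric. Then
\[
\frac d{dt}\EE\detp X_t=\frac12\int\dot T(yy^T)\,d\nu_t .
\]
\end{lemma}
\begin{proof}
The density satisfies the heat equation $\partial_t\varphi=\frac12\dot T(\nabla)\varphi$. The form $(v^TYv)^2$ corresponds to $\partial^2$, where $\partial$ is the derivative in the direction $vv^T$. By linearity it suffices to compute $\int\detp\cdot\,\partial^2\varphi$.

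The determinant is affine along rank-one lines, so $\partial^2\det=0$. On the boundary $\det=0$ and $\partial\det=(v^Ty)^2\det'$, and the inner unit normal is $yy^T$. Two applications of the divergence theorem on the convex cone give
\[
\int_{X\succ0}\det\cdot\,\partial^2\varphi=-\int_{X\succ0}\partial\det\cdot\,\partial\varphi=\int(v^Ty)^4\,d\nu_t .\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:compare}
Let $X_0,X_1$ be Gaussian symmetric matrices with the same mean. Suppose that the covariance of $X_1$ minus that of $X_0$ is $T(Y)+\sum_j(\tr P_jY)^2$. Assume that $P_j\succeq0$, that $T$ is fully symmetric, and that $T(yy^T)\ge0$ for all $y$. Then $\EE\detp X_0\le\EE\detp X_1$.
\end{proposition}
\begin{proof}
For $P\succeq0$ the function $r\mapsto\detp(X+rP)$ is convex. Indeed, if it is positive at $r_0$, it is a multiple of $\prod_k(1+(r-r_0)c_k)_+$ with $c_k\ge0$. By Jensen's inequality, adding $\sum_jg_jP_j$ to $X_0$, with independent standard normal $g_j$, does not decrease $\EE\detp$. So we may assume that there are no $P_j$.

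Now interpolate the covariances linearly and apply Lemma~\ref{lem:heat}. If they are degenerate, first add a small independent GOE matrix to both, and let its variance tend to zero.
\end{proof}

The form $T$ need not be positive semidefinite. This is what lets us compare the two models. From now on $H:=\xi I_d+G$, where $\xi\sim N(0,1/N)$ and $G$ is GOE of variance $1/N$, both independent of everything else. The covariance of $H$ is $T_I/N$. In model $j$, for $a\in\RR$ and $b\ge0$, define
\[
Z_j(a,b):=\frac{\EE\detp(S+aI+\sqrt b\,H)}{M(a)},\qquad\text{so that }\EE\cN=Z_j(0,0).
\]
The first term of \eqref{eq:cov} is the covariance of $\bigoplus_i(a+g_i/\sqrt n)I_p$, for which $\EE\detp=M(a)$. Since $\norm y^4/m\le\sum_i\norm{\Pi_iy}^4\le\norm y^4$, Proposition~\ref{prop:compare} gives
\begin{equation}\label{eq:sandwich}
1\le Z_0(a,b)\le Z_1(a,b).
\end{equation}
For $D\succ0$ define
\[
\Psi(D):=\frac{\EE\detp(D+H)}{\det D}=\EE\detp(I+D^{-1/2}HD^{-1/2}).
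\]
The last matrix has covariance $T_{D^{-1}}/N$. The same proposition therefore gives
\begin{equation}\label{eq:mono}
1\le\Psi(D_2)\le\Psi(D_1)\qquad\text{whenever }0\prec D_1\preceq D_2 .
\end{equation}

\section{Local solutions}\label{sec:local}
\subsection{Lower bound on the number of local maxima}

\begin{theorem}\label{thm:lower}
For all $m\ge3$ and $n\ge2$ we have $\EE\cN\ge c\exp(cm/n^2)$.
\end{theorem}
\begin{proof}
Let $\cL(a):=\log\EE\detp(S+aI)$. We first bound $\cL'$.

Put $\varrho^2=(m-2)\sigma^2$. In law, $S+aI=\bigoplus_ih_iI_p+X$, where the $h_i\sim N(a,\varrho^2)$ and $X=\sigma gI-W'$ are independent. Let $F(h)$ be the expectation of $\detp$ over $X$ alone. We claim that $F(h)/h_1^p$ is nonincreasing in $h_1>0$.

Let $K=\bigoplus_ik_iI_p$ with $k_1=1/h_1$ and $k_i=1$ otherwise. Multiplying on both sides by $K^{1/2}$ expresses $F(h)/h_1^p$ as $\EE\detp$ of a Gaussian matrix. Its mean does not depend on $h_1$, and its covariance is
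\[
\sigma^2\Big(T_K-\sum_ik_i^2T_{\Pi_i}\Big)(Y)+\sigma^2\sum_ik_i^2(\tr\Pi_iY)^2 .
\]
At $Y=yy^T$ the first term is $3\sigma^2\sum_{i\ne j}k_ik_j\norm{\Pi_iy}^2\norm{\Pi_jy}^2$, which is nondecreasing in $k_1$. The claim follows from Proposition~\ref{prop:compare}.

Now $\cL'(a)$ is the mean of $\varrho^{-2}\sum_i(h_i-a)$ under the law of $h$ reweighted by $F$. By the claim, the conditional law of each $h_i/\varrho$ given the others is stochastically smaller than $\chi_{a/\varrho}$. Hence $\cL'(a)\le m\varrho^{-1}\ell'(a/\varrho)$. Let $u=a\sqrt n\ge0$. We have $\sqrt n\le\varrho^{-1}\le\sqrt n(1+2/m)$, and $\ell'$ is positive and nonincreasing with $\ell'(0)\le\sqrt n$. Thus
\[
a\cL'(a)\le mu\ell'(u)+2u\sqrt n .
\]

By \eqref{eq:shift}, $\cL(a)+Na^2/4$ is convex, so $\cL(0)\ge\cL(a)-a\cL'(a)-mu^2/4$. By \eqref{eq:sandwich}, $\cL(a)\ge\log M(a)$. Therefore
\[
\log\EE\cN\ge m\Big[\ell(u)-\ell(0)-u\ell'(u)-\frac{u^2}4\Big]-2u\sqrt n=m\int_0^uw\Delta(w)\,dw-2u\sqrt n .
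\]
Take $u=c/\sqrt n$ and use Lemma~\ref{lem:chi}.
\end{proof}

\subsection{Upper bound on the number of local maxima}
By \eqref{eq:sandwich} it suffices to study model 1. We evaluate $\Psi$ at multiples of the identity, then at nearby diagonal matrices, and finally average over the diagonal. Define
\[
\omega(h):=\Psi(hI),\qquad \Theta(t):=2e^{t^3/3}\,\EE e^{-t\zeta}.
\]

\begin{lemma}[cf.\ \cite{FN,FLD}]\label{lem:scalar}
If $d^{1/3}(1-h\sqrt{N/d})\to t\in\RR$, then $\omega(h)\to\Theta(t)$. For all $h\ge1/2$ we have $\omega(h)\le C\exp(CN(1-h)_+^3)$.
\end{lemma}
\begin{proof}
Let $k=h\sqrt{N/d}$ and let $G'$ be a $d\times d$ GOE matrix of variance $1/d$. Then $\omega(h)=k^{-d}\,\EE\detp(wI-G')$, where $w\sim N(k,1/d)$ is independent of $G'$.

Let $\kappa$ be the top eigenvalue of a GOE matrix of size $d+1$ and variance $1/d$. Its quadratic form has exactly two local maxima on the sphere. So the Kac--Rice formula gives
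\[
2\,\EE F(\kappa)=\frac{\EE[F(w')\detp(w'I-G')]}{\EE(g/\sqrt d)_+^d},\qquad w'\sim N(0,2/d).
\]
The denominator is $(1+o(1))e^{-d/2}/\sqrt2$. Let $F$ be the ratio of the densities of $w$ and $w'$, namely $F(r)=\sqrt2\,e^{dk^2/2-d(r-2k)^2/4}$. Write $k=1-td^{-1/3}$ and $\kappa=2+\zeta'd^{-2/3}$. For $|k-1|\le1/2$ we obtain
\[
\omega(h)=(2+o(1))\exp\Big(\frac{t^3}3+O(t^4d^{-1/3})\Big)\,\EE\exp\Big(-t\zeta'-\frac{\zeta'^2}{4d^{1/3}}\Big),
\]
where the $o(1)$ depends only on $d$. By (F1), $\zeta'$ converges in law to $\zeta$ and $\EE e^{|t\zeta'|}\le Ce^{C|t|^3}$. This proves the limit. It also proves the bound when $k\le1$, because $k\ge h$. For $k>1$ use \eqref{eq:mono}.
\end{proof}

The next proposition is the key step. It shows that a traceless perturbation has no more effect than a scalar shift of second order in its size.

\begin{proposition}\label{prop:aniso}
There are absolute constants $\varepsilon_0,C_0>0$ with the following property. Let $D=hI+\delta$, where $\delta$ is diagonal, $\tr\delta=0$ and $\norm{D-I}\le\varepsilon_0$. Put $s^2=\tr\delta^2/d$. Then
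\[
\omega(h)\le\Psi(D)\le\omega(h-C_0s^2)+e^{-N}.
\]
\end{proposition}
\begin{proof}
Consider a path $D_t=h_tI+t\delta$ with $\frac12I\preceq D_t\preceq2I$. Let $\nu_t$ be the boundary measure of $D_t+H$. For fixed $t_0$, the quantity $\Psi(D_t)\det D_{t_0}$ is $\EE\detp$ of a Gaussian matrix with mean $D_{t_0}$ and covariance $T_{D_{t_0}D_t^{-1}}/N$. Lemma~\ref{lem:heat}, applied at $t=t_0$, gives
\begin{equation}\label{eq:dPsi}
\frac d{dt}\Psi(D_t)=-\frac3{N\det D_t}\int y^T\dot D_tD_t^{-1}y\,d\nu_t .
\end{equation}

\noindent\textbf{Matrices of large norm.}
Given $G$, the line $\xi\mapsto D_t+G+\xi I$ crosses the boundary once, with normal speed $\tr yy^T=1$. It does so at a matrix of norm at most $2\norm G+2$. The density of $\xi$ is at most $\sqrt N$. By (F1) there is an absolute constant $R$ such that
\[
\nu_t(\norm X>R)\le\sqrt N\,\EE\big[(2\norm G+2)^d;\ 2\norm G+2>R\big]\le e^{-3N}.
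\]
If $\norm{\dot D_tD_t^{-1}}\le1$, these matrices contribute at most $e^{-N}$ to \eqref{eq:dPsi}.

\smallskip\noindent\textbf{The kernel vector.}
The density of $D_t+H$ at $X$ is a function of the spectrum of $X$ times $\exp(Nt\tr(X\delta)/2)$. So under $\nu_t$, given the spectrum, the eigenbasis has the Haar law reweighted by this exponential. Write $\langle\cdot\rangle$ for this conditional expectation. For every symmetric $P$ we claim that
\begin{equation}\label{eq:rot}
d\,\langle y^TPy\rangle=\tr P-Nt\,\langle y^TPX\delta y\rangle .
\end{equation}
Let $E$ be skew-symmetric, and let $\partial_E$ be the derivative under rotation of the eigenbasis by $e^{rE}$. Then $\partial_Ey=Ey$ and $\partial_EX=[E,X]$. Invariance of Haar measure gives
\[
\langle\partial_EF\rangle+\frac{Nt}2\langle F\tr([E,X]\delta)\rangle=0 .
\]
Take $F=F_E=y^TPEy$ and sum over $E=e_ie_j^T-e_je_i^T$, $i<j$. We have $\sum\partial_EF_E=\tr P-d\,y^TPy$ and $\sum F_EE=Pyy^T-yy^TP$. Since $Xy=0$, the second identity gives $\sum F_E\tr([E,X]\delta)=-2y^TPX\delta y$. This proves \eqref{eq:rot}.

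\smallskip\noindent\textbf{Lower bound.}
Take $h_t=h$. With $P=\delta$, identity \eqref{eq:rot} and $X\succeq0$ give $\langle y^T\delta y\rangle\le0$. Since $\delta D_t^{-1}\preceq\delta/h$, the derivative \eqref{eq:dPsi} is nonnegative on $[0,1]$.

\smallskip\noindent\textbf{Upper bound.}
Let $C_0=16(R+1)$ and $h_t=h-C_0s^2(1-t)$. Choose $\varepsilon_0$ so small that the conditions on $D_t$ and $\dot D_t$ above hold and $R\norm\delta\le1/4$. Fix a spectrum with $\norm X\le R$, and note that $N/d\le2$.

With $P=\delta^2$, identity \eqref{eq:rot} gives $\langle\norm{\delta y}^2\rangle\le s^2+\frac12\langle\norm{\delta y}^2\rangle$. So $\langle\norm{\delta y}^2\rangle\le2s^2$. With $P=\delta$ it then gives $\langle y^T\delta y\rangle\ge-4Rs^2$. Since $\delta D_t^{-1}\succeq\delta/h_t-4\delta^2$,
\[
\langle y^T\dot D_tD_t^{-1}y\rangle\ge s^2(C_0/2-8R-8)=0 .
\]
Thus the derivative \eqref{eq:dPsi} is at most $e^{-N}$ on $[0,1]$.
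\end{proof}

\begin{proposition}\label{prop:average}
If $n\ge C\log m$, then $Z_1(0,0)\le Ce^{Cm/n^2}$. If $m/n^2\to0$, then for fixed $\alpha\in\RR$ and $\beta\ge0$,
\[
Z_1(\alpha N^{-1/3},\beta N^{-1/3})\to\Theta\big((\beta-\alpha)/2\big).
\]
\end{proposition}
\begin{proof}
Put $a=\alpha N^{-1/3}$ and $b=\beta N^{-1/3}$, with $\alpha=\beta=0$ for the first claim. Fix a small absolute $\varepsilon<\varepsilon_0/2$. We may assume that $n$ is large in terms of $\varepsilon,\alpha,\beta$.

By \eqref{eq:cov}, $S+aI+\sqrt bH$ has the law of $D+\sqrt{1+b}\,H$, where $D=\bigoplus_ih_iI_p$ and the $h_i\sim N(a,1/n)$ are independent. Let $F(h)$ be the expectation of $\detp$ over $H$. Let $\PP_F$ be the probability law with density proportional to
\[
e^{-U(h)}:=F(h)\,e^{-n\norm{h-a\mathbf 1}^2/2}.
\]
We first show that $\PP_F$ concentrates on $\cG:=\{\max_i|h_i-1|\le\varepsilon\}$.

By (F2), $U$ is $n$-strongly convex. It is symmetric in the coordinates, so its minimizer has the form $h_*\mathbf 1$. For $|r-1|\le\varepsilon$, Lemma~\ref{lem:scalar} and $\omega\ge1$ give
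\[
-\frac{U(r\mathbf 1)}N=\frac dN\log r-\frac{(r-a)^2}2+\frac1N\log\omega\Big(\frac r{\sqrt{1+b}}\Big)
=-\frac12-(r-1)^2+O\Big(|r-1|^3+|a|+b+\frac1n\Big).
\]
By convexity, $|h_*-1|\le\varepsilon/4$. Integration by parts gives
\[
m=\EE_F(h-h_*\mathbf 1)^T\nabla U\ge n\,\EE_F\norm{h-h_*\mathbf 1}^2,
\]
so $|\EE_Fh_i-h_*|\le n^{-1/2}\le\varepsilon/4$. By (F2), $\PP_F(\cG)\ge1-2me^{-n\varepsilon^2/8}$.

Let $\PP_\chi$ be the law under which the $\sqrt n\,h_i$ are independent with law $\chi_{a\sqrt n}$. By the definitions,
\begin{equation}\label{eq:avg}
\PP_F(\cG)\,Z_1(a,b)=\EE_\chi\big[\Psi(D/\sqrt{1+b});\ \cG\big].
\end{equation}
Let $\bar h$ and $s^2$ be the empirical mean and variance of the $h_i$. Lemma~\ref{lem:chi} gives $\EE_\chi\bar h=1+a/2+O(1/n+a^2)$. By (F2), $\PP_\chi(\cG)\ge1-2me^{-n\varepsilon^2/8}$ and $\EE_\chi s\le n^{-1/2}$. Both $\bar h$ and $s$ are $m^{-1/2}$-Lipschitz. Therefore
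\[
V:=|\bar h-\EE_\chi\bar h|+(s-n^{-1/2})_+\qquad\text{satisfies}\qquad\PP_\chi(V>r)\le3e^{-Nr^2/8}.
\]

On $\cG$ we have $V\le3\varepsilon$ and $s^2\le2/n+2V^2$. By Proposition~\ref{prop:aniso}, the integrand in \eqref{eq:avg} lies, up to an error $e^{-N}$, between two values $\omega(h')$ with
\[
h'=1+\frac{a-b}2+O\Big(\frac1n+a^2+b^2+V\Big).
\]
By Lemma~\ref{lem:scalar} it is at most $C\exp\big(CN(|a|+b+1/n)^3+C\varepsilon NV^2\big)$, with $C$ independent of $\varepsilon$. For small $\varepsilon$, the variable $e^{C\varepsilon NV^2}$ is bounded in $L^2(\PP_\chi)$. Since $N/n^3=m/n^2$, the first claim follows.

If $m/n^2\to0$, then $1/n+V=o_P(N^{-1/3})$. So the integrand tends to $\Theta((\beta-\alpha)/2)$ in probability, by Lemma~\ref{lem:scalar}. It is uniformly integrable, and both probabilities of $\cG$ tend to $1$.
\end{proof}

\begin{theorem}\label{thm:upper}
In both models, if $n\ge C\log m$, then $\EE\cN\le C\exp(Cm/n^2)$. If $m/n^2\to0$, then $\EE\cN\to2$. In that case, with high probability the only local maxima are one pair $\pm x^*$ of global maximizers.
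\end{theorem}
\begin{proof}
Combine \eqref{eq:sandwich} and Proposition~\ref{prop:average} with $\Theta(0)=2$ and $\cN\ge2$.
\end{proof}

\subsection{The value and the Hessian at the optimum}
For the rest of this section assume $m/n^2\to0$. Let $x^*$ be a uniformly chosen global maximizer. By \eqref{eq:KR}, every invariant event $\mathcal A$ satisfies $2\,\PP((W,x^*)\in\mathcal A)\le\EE\cN\cdot\QQ(\mathcal A)$. Applying this also to the complement gives
\begin{equation}\label{eq:TV}
\sup_{\mathcal A}\big|\PP((W,x^*)\in\mathcal A)-\QQ(\mathcal A)\big|\to0 .
\end{equation}
We may thus study the optimum under the explicit law $\QQ$. Put
\[
z:=N^{-2/3},\qquad\lambda_*:=2\mu(0)/\sqrt n,\qquad\zeta_N:=(\bar\lambda-\lambda_*)/z .
\]

\begin{proposition}\label{prop:TW}
For every $r\in\RR$ we have $\limsup\EE_\QQ e^{r\zeta_N}\le\EE e^{r\zeta}$. Both $\zeta_N$ under $\QQ$ and $N^{2/3}(\phi^*-\lambda_*)$ converge in law to $\zeta$.
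\end{proposition}
\begin{proof}
Let $a=2rN^{-1/3}$ and $u=a\sqrt n$. In model $j$, \eqref{eq:KR} and \eqref{eq:shift} give
\[
\EE\cN\cdot\EE_\QQ e^{r\zeta_N}=Z_j(a,0)\exp\Big(m\Big[\ell(u)-\ell(0)-u\mu(0)+\frac{u^2}4\Big]\Big).
\]
By Lemma~\ref{lem:chi} the exponent is
\[
-m\int_0^u(u-w)\Delta(w)\,dw=\frac{Na^3}{24}+O(ma^2+Na^4)=\frac{r^3}3+o(1).
\]
Also $Z_1(a,0)\to\Theta(-r)$. So $\EE_\QQ e^{r\zeta_N}\to\EE e^{r\zeta}$ in model 1, which gives convergence in law there. By \eqref{eq:sandwich} we get the stated inequality in model 0.

For $x,x'\in\cM$ let $r_i=x^{(i)T}x'^{(i)}$, with average $\bar r$. The process $x^TWx/m$ has covariance
\begin{equation}\label{eq:proc}
\frac2N\cdot\frac{\sum_{i\ne j}r_ir_j}{m(m-1)}\quad\text{in model 0},\qquad\frac2N\,\bar r^2\quad\text{in model 1}.
\end{equation}
The first is at most the second, with equality at $x=x'$. By Slepian's inequality and \eqref{eq:TV}, every subsequential limit $\zeta''$ in model 0 dominates $\zeta$ stochastically. Since $\EE e^{\zeta''}\le\EE e^\zeta$, the two laws agree.
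\end{proof}

\begin{proposition}\label{prop:gap}
Let $\theta_1\le\dots\le\theta_d$ be the eigenvalues of $S$, and let $L:=\operatorname{diag}(\lambda)-\Phi$. Under $\QQ$:
\begin{itemize}
\item[(a)] $z^2\tr S^{-2}=O_P(1)$, and in particular $z/\theta_1=O_P(1)$;
\item[(b)] $\theta_1/z=O_P(1)$;
\item[(c)] $\tr S^{-1}\le N(1+o_P(1))$;
\item[(d)] $\max_i|\lambda_i-2|=o_P(1)$, and on $\mathbf 1^\perp$ we have $\norm{L-\frac{2m}{m-1}I}=o_P(1)$.
\end{itemize}
\end{proposition}
\begin{proof}
(a) Let $b=N^{-1/3}$ and $F(X):=\EE\detp(X+\sqrt bH)$. The variable $\sqrt b\,\xi$ has variance $z^2$, so $t\mapsto F(X+tI)e^{t^2/2z^2}$ is a Laplace transform and hence log-convex. This gives
\[
F(X)F(X+2zI)\ge e^{-1}F(X+zI)^2 .
\]
By \eqref{eq:mono}, $F(X)/\det X=\Psi(X/\sqrt b)$ is nonincreasing and at least $1$ on $X\succ0$. Thus for $S\succ0$,
\[
e\,\frac{F(S)}{\det S}\ge\frac{\det(S+zI)^2}{\det S\,\det(S+2zI)}\ge\sum_k\frac{z^2}{\theta_k(\theta_k+2z)} .
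\]
The $\QQ$-mean of $F(S)/\det S$ is at most $Z_0(0,b)/Z_0(0,0)$, which is bounded by \eqref{eq:sandwich} and Proposition~\ref{prop:average}. So the sum is $O_P(1)$. Its first term gives $z/\theta_1=O_P(1)$, and the whole sum then gives (a).

(b) On $\{\theta_1>-t\}$ define
\[
\rho_t:=\frac{\det(S+tI)}{\det S}\,e^{-Nt\bar\lambda/2-Nt^2/4},
\]
and set $\rho_t=0$ elsewhere. By \eqref{eq:shift}, $\EE_\QQ[\rho_t;\ \bar\lambda\le v]\le\QQ(\bar\lambda\le v+t)$ for all $v\le\infty$. Fix $K,r>0$ and let
\[
\mathcal A=\{\theta_1\ge2rz,\ z^2\tr S^{-2}\le K,\ \zeta_N\le K\}.
\]
On $\mathcal A$ we have $\rho_{rz}\rho_{-rz}=e^{-Nr^2z^2/2}\prod_k(1-r^2z^2/\theta_k^2)\ge e^{-2Kr^2-o(1)}$. By Cauchy--Schwarz,
\[
\QQ(\mathcal A)^2\le e^{2Kr^2+o(1)}\,\EE_\QQ[\rho_{rz};\mathcal A]\;\EE_\QQ[\rho_{-rz};\mathcal A]\le e^{2Kr^2+o(1)}\,\QQ(\zeta_N\le K-r).
\]
For $r>K$, the limit superior is at most $Ce^{2Kr^2-c(r-K)^3}$, by Proposition~\ref{prop:TW} and (F1). Let $r\to\infty$ and then $K\to\infty$.

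(c) Since $\EE_\QQ\rho_z\le1$, we have $\rho_z=O_P(1)$. Taking logarithms,
\[
z\tr S^{-1}-\tfrac12z^2\tr S^{-2}\le Nz\bar\lambda/2+O_P(1).
\]
Now use (a), $\bar\lambda=2+o_P(1)$ and $Nz\to\infty$.

(d) Under $\QQ$, (F2) applies to the free entries of $(\Phi,W')$ with $\rho=\sigma^{-2}$. By symmetry, $\EE_\QQ\Phi=(\mathbf{11}^T-I)\,\EE_\QQ\bar\lambda/(m-1)$, and $\EE_\QQ\bar\lambda\to2$ by Proposition~\ref{prop:TW}. Each $\lambda_i$ is $\sqrt{m-1}$-Lipschitz, so $\max_i|\lambda_i-\EE_\QQ\bar\lambda|=O_P(\sqrt{\log m/n})$. For a unit vector $v$, the function $v^T\Phi v$ is $\sqrt2$-Lipschitz. A union bound over a $1/4$-net of at most $9^m$ unit vectors gives $\norm{\Phi-\EE_\QQ\Phi}=O_P(\sigma\sqrt m)=o_P(1)$.
\end{proof}

\subsection{Local algorithms}
Horst's algorithm iterates the map $\Gamma(x)^{(i)}:=(Ax)^{(i)}/\norm{(Ax)^{(i)}}$. We combine the ascent property from \cite{Chu} with the stable manifold argument of \cite{LSJR}.

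\begin{theorem}\label{thm:horst}
If $m/n^2\to0$, then with high probability Horst's algorithm converges to $\pm x^*$ from almost every starting point. The convergence is linear. The derivative of $\Gamma$ at $x^*$ has spectral radius $1-\gamma_NN^{-2/3}$, where $\gamma_N>0$ and both $\gamma_N$ and $1/\gamma_N$ are $O_P(1)$.
\end{theorem}
\begin{proof}
Assume that $A\succ0$, that $\cN=2$, and that all critical points are nondegenerate. By the Kac--Rice formula for all critical points, almost surely none has $1+\tau\lambda_i=0$ for some $i$.

Consider the polynomial $J(x):=\det\big[x^{(i)T}(A^{-1})^{(i,j)}(Ax)^{(j)}\big]_{i,j\le m}$. If $J(x)\ne0$, then $\Gamma$ is defined at $x$. It is also a local diffeomorphism there. Indeed, a tangent vector $v$ killed by the derivative has $(Av)^{(j)}=c_j(Ax)^{(j)}$ for all $j$, and tangency says that $(c_j)$ lies in the kernel of the matrix defining $J$.

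At $x^*$ every $\lambda_i\ge0$, since changing the sign of a block cannot increase $f$. As $(Ax^*)^{(j)}=(1+\tau\lambda_j)x^{*(j)}$ and $A^{-1}\succ0$, we get $J(x^*)>0$. So $\{J=0\}$ is a null subset of the connected analytic manifold $\cM$. It follows that preimages of null sets under $\Gamma$ are null, and that almost every orbit is defined for all time.

The point $x'=\Gamma(x)$ maximizes $v\mapsto v^TAx$ on $\cM$. Hence $x'^TAx'-x^TAx\ge(x'-x)^TA(x'-x)$. So the steps tend to zero, and every limit point is a critical point with $1+\tau\lambda_i\ge0$ for all $i$. Such a point is fixed by $\Gamma$. There are finitely many, so the orbit converges.

At a fixed point the derivative of $\Gamma$ is
\[
(I+\tau\Lambda)^{-1}(I+\tau W')=I-\tau(I+\tau\Lambda)^{-1}S .
\]
Its eigenvalues are positive and different from $1$. At a fixed point other than $\pm x^*$, the matrix $S$ has a negative eigenvalue, so the derivative has an eigenvalue above $1$. The local stable manifold of such a point is null, and so are all its preimages. This proves convergence to $\pm x^*$. The rate follows from the last display, \eqref{eq:TV} and Proposition~\ref{prop:gap}(a), (b) and (d).
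\end{proof}

A bound on the running time also requires that there be no \emph{approximate} spurious maxima.

\begin{theorem}\label{thm:poly}
If $m/n^2\to0$, then with high probability every $x\in\cM$ with
\[
\norm{\grad f(x)}\le N^{-7}\qquad\text{and}\qquad S(x)\succeq-\tfrac1{2N}I
\]
lies within distance $9N\norm{\grad f(x)}$ of $\pm x^*$. Consequently, from any starting point, gradient steps and negative curvature steps reach distance $\epsilon\le1/2$ from $\pm x^*$ in $N^{O(1)}\log(1/\epsilon)$ iterations.
\end{theorem}
\begin{proof}
Assume $\norm W\le3$ and $\cN=2$. Then $S$ has norm at most $CN$ and is $CN$-Lipschitz under parallel transport. Let $t=1/N$ and $\gamma=N^{-6}$. Let $\mathcal V$ be the volume of a ball of radius $\gamma$ in $\RR^d$, and put
\[
\mathcal I:=\int_\cM\detp(S+tI)\,\mathbf 1\big\{\norm{\grad f}\le(1+2/d)\gamma,\ \theta_1\le t\big\}\,dx .
\]
At a fixed $x$, the gradient is independent of $S$ and has density at most $(n/2\pi)^{d/2}$. By \eqref{eq:shift},
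\[
\EE\mathcal I\le e^2\mathcal V\,\frac{\EE[\detp(S+tI);\ \theta_1\le t]}{M(0)}\le e^2\mathcal V\;\EE\cN\;\EE_\QQ\big[e^{\bar\lambda/2};\ \theta_1\le2/N\big]=o(\mathcal V).
\]
The last step uses Cauchy--Schwarz and Propositions~\ref{prop:TW} and~\ref{prop:gap}(a).

Suppose that some $x_0$ has $\norm{\grad f(x_0)}\le N^{-7}$ and $|\theta_1(x_0)|\le t/2$. Let $S_0=S(x_0)$. The ellipsoid $\{v:\norm{(S_0+tI)v}\le\gamma\}$ in the tangent space has volume $\mathcal V/\det(S_0+tI)$. On it $\norm{S_0v}\le\gamma$ and $\norm v\le2N^{-5}$. So at $\exp_{x_0}(v)$ the gradient has norm at most $\gamma+N^{-7}+CN^{-9}$, and $S$ differs from $S_0$ by at most $CN^{-4}$. For large $N$ the indicator therefore equals $1$ there, and $\det(S+tI)=(1+o(1))\det(S_0+tI)$. The exponential map changes volume on the ellipsoid by a factor $1+o(1)$. Thus $\mathcal I\ge\mathcal V/2$. By Markov's inequality, with high probability there is no such $x_0$.

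A point $x$ as in the statement therefore has $S(x)\succeq I/(2N)$. Then $S\succeq I/(4N)$ within distance $N^{-3}$ of $x$, and in this ball
\[
f(\exp_xv)\le f(x)+\norm{\grad f(x)}\norm v-\norm v^2/(8N).
\]
So $f$ has a local maximum within distance $9N\norm{\grad f(x)}$ of $x$. It must be $\pm x^*$.

The iteration count is now standard \cite{BAC}. While one of the two conditions fails, a step along the gradient or along the bottom eigenvector of $S$ increases $f$ by at least $N^{-C}$, and $|f|\le CN$. Once both hold, gradient ascent with step size $c/N$ stays in the strongly concave ball. There it converges linearly with ratio $1-c/N^2$.
\end{proof}

\noindent\textbf{Remark.}
The worst case remains NP-hard in this range of dimensions. One embeds the instances of \cite{RSSG} in the first coordinate of each block.

\section{Global analysis}\label{sec:global}
We now turn to the relaxation. Exactness is decided by comparing $\theta_1\asymp N^{-2/3}$ with $1/n$, and $nN^{-2/3}=(n/m^2)^{1/3}$.

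\begin{theorem}\label{thm:sdp}
If $n/m^2\to\infty$, then $\PP(\phi^*=\psi^*)\to1$. If $n/m^2\to0$, then $\PP(\phi^*=\psi^*)\to0$.
\end{theorem}
\begin{proof}
The SDP and its dual are strictly feasible. By complementary slackness, the relaxation is exact if and only if $\bigoplus_i\lambda_iI_n-W\succeq0$ at $x^*$. Since $S\succ0$ there, a Schur complement turns this condition into
\begin{equation}\label{eq:schur}
L\succeq BS^{-1}B^T .
\end{equation}
Both sides annihilate $\mathbf 1$.

Under $\QQ$, the matrix $B$ is independent of $(\Phi,W')$. It is obtained from an $m\times d$ matrix of independent $N(0,\sigma^2)$ entries by projecting each column onto a subspace of dimension $m-2$: one entry vanishes, and the entries sum to zero. By passing to subsequences, it suffices to treat three cases.

\smallskip\noindent\textbf{Case 1: $n/m^2\to\infty$.}
Then $m/n^2\to0$, and by \eqref{eq:TV} we may work under $\QQ$. Condition on $S$. By Jensen's inequality, the projection does not increase $\EE\norm{BS^{-1/2}}$. Gordon's inequality and Gaussian concentration give
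\[
\norm{BS^{-1/2}}\le\sigma\sqrt{\tr S^{-1}}+\sigma\big(\sqrt m+O_P(1)\big)\theta_1^{-1/2}.
\]
By Proposition~\ref{prop:gap}(a), the second term is $O_P((nz)^{-1/2})=o_P(1)$. By part (c), $\norm{BS^{-1}B^T}\le\frac m{m-1}+o_P(1)$. By part (d), \eqref{eq:schur} holds with high probability.

\smallskip\noindent\textbf{Case 2: $n/m^2\to0$ and $m/n^2\to0$.}
We again work under $\QQ$. Let $y$ be a unit eigenvector of $S$ for $\theta_1$. Given $S$, the vector $By$ is centered Gaussian. Its covariance is at most $\sigma^2I$ and has trace $(m-2)\sigma^2$. Since $m\to\infty$, we get $\norm{By}^2=(1+o_P(1))/n$. By Proposition~\ref{prop:gap}(b),
\[
\norm{BS^{-1}B^T}\ge\norm{By}^2/\theta_1\to\infty
\]
in probability. But $\norm L\le3+o_P(1)$, so \eqref{eq:schur} fails with high probability.

\smallskip\noindent\textbf{Case 3: $n/m\to0$.}
Here $N^{-1/2}=o(1/n)$, and we compare values directly. In \eqref{eq:proc}, the average of $r_ir_j$ over $i\ne j$ is at least $2\bar r-1$, because $(1-r_i)(1-r_j)\ge0$. So the increments of $x^TWx/m$ are dominated by those of $\frac2{m\sqrt n}\,\mathbf g^Tx$, where $\mathbf g\sim N(0,I_N)$. The Sudakov--Fernique inequality gives $\EE\phi^*\le\lambda_*$. By concentration and Lemma~\ref{lem:chi},
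\begin{equation}\label{eq:phi}
\phi^*\le2-c/n+o_P(1/n).
\end{equation}

Write $W=\sqrt{m/(m-1)}\,(G-G_0)$, where $G$ is now an $N\times N$ GOE matrix of variance $1/N$ and $G_0$ is its block diagonal part. Fix $k$. Let $\kappa_1\ge\dots\ge\kappa_k$ be the top eigenvalues of $G$. Let the columns of $V$ be the corresponding unit eigenvectors divided by $\sqrt k$. Define $Y$ by the block rows $Y^{(i)}=V^{(i)}/(\sqrt m\norm{V^{(i)}}_F)$. Then $mYY^T$ is feasible, so
\[
\psi^*\ge\tr Y^TGY-\tr Y^TG_0Y-O_P(1/m).
\]
The range of $V$ is a uniformly random subspace. So $\norm{V^{(i)}}_F^2$ has mean $1/m$ and variance
\[
\frac{2n(N-n)(N-k)}{kN^2(N-1)(N+2)}\le\frac{2n}{kN^2}.
\]
The error $\eta:=\norm{Y-V}_F$ satisfies $\eta^2\le m\sum_i(\norm{V^{(i)}}_F^2-1/m)^2$, and hence $\EE\eta^2\le2/(kn)$. By (F1),
\[
\tr Y^TGY=\kappa_1-\norm{(\kappa_1I-G)^{1/2}Y}_F^2\ge\kappa_1-2(\kappa_1-\kappa_k)-4\norm G\eta^2\ge2-12\eta^2-o_P(1/n).
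\]

It remains to show that $\tr Y^TG_0Y=o_P(1/n)$. A union bound over the blocks gives $\norm{G_0}^2=O_P((n+\log m)/N)$. So replacing $Y$ by $V$ changes this trace by at most $2\norm{G_0}\eta=o_P(1/n)$.

Let $v$ be the unit eigenvector for $\kappa_j$. Let $v_i\in\RR^N$ be its $i$-th block padded with zeros, and write $v_i=\norm{v_i}^2v+w_i$ with $w_i\perp v$. Then
\[
v^TG_0v=\kappa_j\sum_i\norm{v_i}^4+\sum_iw_i^TGw_i .
\]
We have $\EE\sum_i\norm{v_i}^4\le2/m$. Given $v$ and the spectrum, the restriction of $G$ to $v^\perp$ is rotation invariant. So the conditional mean of $|w_i^TGw_i|$ is at most $C\norm{w_i}^2(|\tr G|/N+\norm G/\sqrt N)$. Since $\sum_i\norm{w_i}^2\le1$, we get $v^TG_0v=O_P(1/m+N^{-1/2})=o_P(1/n)$.

Thus $\psi^*\ge2-12\eta^2-o_P(1/n)$. By \eqref{eq:phi} and Markov's inequality, $\limsup\PP(\phi^*=\psi^*)\le C/k$. As $k$ was arbitrary, the proof is complete.
\end{proof}

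\section{Discussion}\label{sec:discussion}
For Gaussian instances, the two observations of \cite{RSSG} are both true and have different causes. Spurious local maxima disappear when $1/n$ falls below $N^{-1/3}$. The duality gap closes only when $1/n$ falls below $N^{-2/3}$. For $\sqrt m\ll n\ll m^2$, a gap between a local solution and the SDP bound is due entirely to the relaxation.

Two limitations should be kept in mind. First, Theorem~\ref{thm:lower} bounds an expectation. We have not proved that spurious maxima exist with high probability when $n\ll\sqrt m$. Second, our model is the large-sample limit. The random Gram matrices of \cite{RSSG} correspond to as many samples as variables. We expect the same thresholds there, but our comparison inequality is Gaussian and does not cover them. It would also be interesting to treat views of unequal dimensions and several sets of canonical vectors.

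\begin{thebibliography}{99}\small
\bibitem{AT} R. Adler and J. Taylor. \emph{Random Fields and Geometry}. Springer, 2007.
\bibitem{AW} J.-M. Aza\"is and M. Wschebor. \emph{Level Sets and Extrema of Random Processes and Fields}. Wiley, 2009.
\bibitem{BBV} A. Bandeira, N. Boumal and V. Voroninski. On the low-rank approach for semidefinite programs arising in synchronization and community detection. \emph{COLT}, 2016.
\bibitem{BBM} G. Ben Arous, P. Bourgade and B. McKenna. Landscape complexity beyond invariance and the elastic manifold. \emph{Comm. Pure Appl. Math.} 77, 2024.
\bibitem{BN} A. Bhardwaj and V. Narayanan. Optimal solution ranks in the Max-Cut semidefinite relaxation. arXiv:2610.34324.
\bibitem{BAC} N. Boumal, P.-A. Absil and C. Cartis. Global rates of convergence for nonconvex optimization on manifolds. \emph{IMA J. Numer. Anal.} 39, 2019.
\bibitem{BM} A. Bray and M. Moore. Metastable states, internal field distributions and magnetic excitations in spin glasses. \emph{J. Phys. C} 14, 1981.
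\bibitem{Chu} M. Chu and J. Watterson. On a multivariate eigenvalue problem, part I. \emph{SIAM J. Sci. Comput.} 14, 1993.
\bibitem{DS} K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces I}, 2001.
\bibitem{EH} H. Esfandiari and M. Hajiaghayi. Optimal rank and stability of random semidefinite programs. arXiv:2612.48601.
\bibitem{FLD} Y. Fyodorov and P. Le Doussal. Topology trivialization and large deviations for the minimum in the simplest random optimization. \emph{J. Stat. Phys.} 154, 2014.
\bibitem{FN} Y. Fyodorov and C. Nadal. Critical behavior of the number of minima of a random landscape at the glass transition point and the Tracy--Widom distribution. \emph{Phys. Rev. Lett.} 109, 2012.
\bibitem{Horst} P. Horst. Relations among $m$ sets of measures. \emph{Psychometrika} 26, 1961.
\bibitem{HS} B. Huang and M. Sellke. Strong topological trivialization of multi-species spherical spin glasses. arXiv:2308.09677.
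\bibitem{Kettenring} J. Kettenring. Canonical analysis of several sets of variables. \emph{Biometrika} 58, 1971.
\bibitem{Ledoux} M. Ledoux. \emph{The Concentration of Measure Phenomenon}. AMS, 2001.
\bibitem{LR} M. Ledoux and B. Rider. Small deviations for beta ensembles. \emph{Electron. J. Probab.} 15, 2010.
\bibitem{LSJR} J. Lee, M. Simchowitz, M. Jordan and B. Recht. Gradient descent only converges to minimizers. \emph{COLT}, 2016.
\bibitem{Ling} S. Ling. Improved global landscape guarantees for low-rank factorization in synchronization. arXiv:2601.20292.
\bibitem{MS} A. Montanari and S. Sen. Semidefinite programs on sparse random graphs and their application to community detection. \emph{STOC}, 2016.
\bibitem{Prekopa} A. Pr\'ekopa. On logarithmic concave measures and functions. \emph{Acta Sci. Math. (Szeged)} 34, 1973.
\bibitem{RRV} J. Ram\'irez, B. Rider and B. Vir\'ag. Beta ensembles, stochastic Airy spectrum, and a diffusion. \emph{J. Amer. Math. Soc.} 24, 2011.
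\bibitem{RSSG} J. Rupnik, P. Skraba, J. Shawe-Taylor and S. Guettes. A comparison of relaxations of multiset cannonical correlation analysis and applications. arXiv:1302.0974.
\bibitem{Sverak} V. \v Sver\'ak. New examples of quasiconvex functions. \emph{Arch. Rational Mech. Anal.} 119, 1992.
\bibitem{Vershynin} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{ZLS} L.-H. Zhang, L.-Z. Liao and L.-M. Sun. Towards the global solution of the maximal correlation problem. \emph{J. Global Optim.} 49, 2011.
\bibitem{Zhang} T. Zhang. Tightness of the semidefinite relaxation for orthogonal trace-sum maximization. arXiv:1911.08700.
\end{thebibliography}

\appendix
\section{Notation}
\begin{itemize}
\item $x^{(i)}$, $V^{(i)}$ and $A^{(i,j)}$ denote a block of a vector, a block row and a block of a matrix. The all-ones vector is $\mathbf 1$, and $r_+=\max(r,0)$.
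\item $\norm\cdot$ is the Euclidean or operator norm, $\norm\cdot_F$ is the Frobenius norm, and $\succeq$ is the semidefinite order.
\item A GOE matrix of variance $v$ is symmetric with independent centered Gaussian entries, of variance $v$ above the diagonal and $2v$ on it.
\item $c$ and $C$ are positive absolute constants that may change from line to line.
\item $u\ll v$ means $u/v\to0$. The symbols $O_P$ and $o_P$ denote orders in probability. ``With high probability'' means with probability tending to $1$.
\end{itemize}

\end{document}
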